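\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathsf{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\poly}{poly}

\title{An Efron--Stein Inequality for Subspaces\\ and the Global Active Subspace Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an Efron--Stein inequality for subspaces that are not spanned by coordinates. To a square-integrable function of independent inputs we associate a finite-difference matrix whose diagonal holds the unnormalized upper Sobol' indices. Its first $k$ eigenvectors, together with $O(k)$ of the original inputs, determine the function up to a mean squared error bounded by a constant times the sum of the remaining eigenvalues. The constants depend only on a sub-Gaussian norm. They do not depend on the dimension, and no smoothness, density or convexity is assumed. We deduce a remainder-free error bound for the global active subspace method with bounded independent inputs, and a polynomial-time dimension reduction that comes within $\epsilon$ of the best Lipschitz ridge function. Without the additional inputs the bound can fail by a factor $2^k$, even for multilinear polynomials.
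\end{abstract}

\section{Introduction}

The active subspace (AS) method of Constantine et al.\ \cite{CDW} replaces a function $f$ of $d$ inputs by a function of $k$ linear forms, read off from the eigenvectors of $\E[\nabla f\nabla f^T]$. For standard Gaussian inputs the mean squared error is at most the sum of the discarded eigenvalues (see also Zahm et al.\ \cite{ZCPM}). For other inputs the argument needs a Poincar\'e inequality for each conditional distribution. Teixeira Parente et al.\ \cite{PWW} showed that the resulting constants can be unbounded even for independent inputs. Zahm et al.\ \cite{ZCLSM} control such constants for bounded perturbations of strongly log-concave measures, but perturbing every input costs a factor exponential in $d$.

Yue and \"Okten \cite{YO} introduced the global active subspace (GAS) method, in which the gradient is replaced by differences obtained by resampling one input at a time. Such differences make sense for rough functions and for any product distribution. They also control the error of discarding \emph{coordinates}, by the inequality of Efron and Stein \cite{ES} and Steele \cite{Steele}, or equivalently through upper Sobol' indices (Sobol' \cite{Sobol}, Yue and \"Okten \cite{YO2}). The method, however, discards \emph{rotated} coordinates, and these are not independent. The error bound in \cite{YO} contains the radius of a set carrying most of the mass, typically of order $\sqrt d$, and a Taylor remainder that is not bounded in terms of the eigenvalues. Its revised version restricts the theory to Gaussian inputs.

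In this paper we show that resampling does control the rotated coordinates, provided a few of the original inputs are kept. For independent, standardized, sub-Gaussian inputs $z_1,\dots,z_d$ and any $f\in L^2$, we define a finite-difference matrix $S$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and leading eigenvectors $U\in\R^{d\times k}$, and prove that
\begin{equation}\label{eq:intro}
\E\big[(f-\E[f\mid U^Tz,\ z_H])^2\big]\le \text{const}\cdot(\lambda_{k+1}+\dots+\lambda_d).
\end{equation}
Here $H$ indexes the $O(k)$ rows of $U$ that have large norm. The theorem covers discrete, multimodal and categorical inputs, small groups of dependent inputs, and nonlinear features of the inputs. For bounded continuous inputs the same bound holds with the GAS matrix itself. We also obtain a near-optimal dimension reduction from function evaluations, of the kind that Diakonikolas et al.\ \cite{DKKTZ} established for Gaussian inputs.

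The conditional distributions in \eqref{eq:intro} may be disconnected, so the proof does not work with them. Its main new ingredient is a Hilbert space of entire functions whose norm dominates the $L^2$ norm of the inputs and equals it on multilinear polynomials. In that space we use the $L^2$ method of H\"ormander \cite{Hor}, Helffer's reduction of a spectral gap to one-site estimates \cite{Hel,Led}, and a comparison of norms in the spirit of Holley and Stroock \cite{HS}. Spectral gaps for measures with densities conditioned on one linear form are studied in Barthe and Cordero-Erausquin \cite{BCE} and Barthe and Milman \cite{BM}. Setting aside a few dominant coordinates is a familiar device for Boolean functions (Servedio \cite{Ser}).

Section \ref{sec:method} defines the matrix $S$ and gives the algorithm. Section \ref{sec:error} proves the inequality and its consequence for the GAS matrix. Sampling error and near-optimality are the subject of Section \ref{sec:est}. The examples of Section \ref{sec:ex} show that $H$ cannot be omitted, and Section \ref{sec:conc} lists what remains open.

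\section{Augmented Global Active Subspace Method}\label{sec:method}

This section sets up the notation and describes the method. For a random variable, $\|\cdot\|$ is the $L^2$ norm, and for a matrix it is the spectral norm. We write $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm, and $\lesssim$ for an inequality up to an absolute constant.

\subsection{Derivation of the Method}

Let $z=(z_1,\dots,z_d)$ have independent components with values in arbitrary probability spaces. For each input fix a vector of features $\xi_i=\phi_i(z_i)\in\R^{q_i}$, and let $\xi=(\xi_1,\dots,\xi_d)\in\R^n$, where $n=\sum_i q_i$. The following is assumed throughout.

\begin{assumption}\label{ass}
There is $K\ge2$ such that $\E\xi_i=0$, $\E[\xi_i\xi_i^T]=I$ and $\E\exp(|\xi_i|^2/K^2)\le2$ for every $i$.
\end{assumption}

Jensen's inequality gives $q_i\le K^2$. The basic case is $q_i=1$ and $\xi_i=z_i$, and then $K=2$ covers standardized uniform, Gaussian and symmetric two-point inputs. For a categorical input one can take an orthonormal basis of its centered functions. For a heavy-tailed input one can take a bounded transformation.

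Greek letters index the $n$ features, and $\alpha\in i$ means that feature $\alpha$ belongs to input $i$. Vectors and matrices are divided into blocks accordingly. Let $\E_i$ denote integration over $z_i$. For $f\in L^2$ define
\[
A_\alpha f=\E_i[\xi_\alpha f]\quad(\alpha\in i),\qquad
\Pi_if=\E_if+\sum_{\alpha\in i}\xi_\alpha A_\alpha f,\qquad
\rho_i(f)=\|f-\Pi_if\|^2 .
\]
Thus $A_\alpha f$ is a least squares slope with the other inputs held fixed. The $\Pi_i$ are commuting orthogonal projections, and they commute with every $A_\alpha$. The \emph{Sobol' matrix} of $f$ is the positive semidefinite $n\times n$ matrix
\begin{equation}\label{eq:S}
S=\E[(Af)(Af)^T]+\bigoplus_{i=1}^d\frac{\rho_i(f)}{q_i}I_{q_i}.
\end{equation}
Its $i$th diagonal block has trace $\|f-\E_if\|^2$, the unnormalized upper Sobol' index of $z_i$. The Efron--Stein inequality therefore reads $\Var f\le\tr S$.

To compare $S$ with the matrix of \cite{YO}, take the basic case. Let $v$ be an independent copy of $z$, and put $\Delta_i=f(v_{\{i\}}{:}z_{-\{i\}})-f(z)$, where the first argument is $z$ with $z_i$ replaced by $v_i$. Then
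\[
S_{ii}=\tfrac12\E[\Delta_i^2],\qquad S_{ij}=\E[v_i\Delta_i\,v_j\Delta_j]\quad(i\ne j).
\]
For continuous inputs, the GAS matrix is
\begin{equation}\label{eq:C}
C=\E[(Df)(Df)^T],\qquad D_if=\Delta_i/(v_i-z_i).
\end{equation}
The two matrices use the same function values. The matrix $S$ is finite for every $f\in L^2$, whereas a jump of $f$ can make $C_{ii}$ infinite. For multilinear $f$, both equal the AS matrix.

Let $P$ be an orthogonal projection of $\R^n$ and let $Q=I-P$. We call $\|P_{ii}\|$ the \emph{leverage} of input $i$. Since $\sum_i\|P_{ii}\|\le\tr P$, at most $(\operatorname{rank}P)/\delta$ inputs have leverage above $\delta$. For $H\subseteq\{1,\dots,d\}$, the error of the reduced model that uses $P\xi$ and $z_H=(z_i)_{i\in H}$ is
\[
\mathcal E(P,H)=\|f-\E[f\mid P\xi,z_H]\|^2 .
\]

\subsection{Computational Issues}

We allow noisy evaluations of $f$. Given the points of evaluation, the errors are independent with mean zero, and the law of each error may depend on its point. From $z$, $v$ and $d+1$ evaluations, form the differences $\Delta_i$ and the vector $Y$ with blocks $Y_i=\phi_i(v_i)\Delta_i$. Repeat with the same $z$, a new copy $v'$ and $d+1$ new evaluations to get $\Delta'$ and $Y'$. Given $z$, the two repetitions are independent, with $\E[Y\mid z]=Af$ and $\E[\Delta_i\mid z]=\E_if-f$. Hence
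\begin{equation}\label{eq:est}
\tfrac12(YY'^T+Y'Y^T)+\bigoplus_{i=1}^d\frac{\Delta_i\Delta_i'-Y_i^TY_i'}{q_i}I_{q_i}
\end{equation}
has expectation $S$. We write $\hat S$ for the average of $M$ independent copies of \eqref{eq:est}.

\subsection{The Algorithm}

Algorithm \ref{alg} collects the steps. Its threshold is $\delta=c_0K^{-8}$, where the absolute constant $c_0>0$ is fixed in \eqref{eq:delta} below.

\begin{algorithm}[h]
\caption{Augmented global active subspace}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $f$, the features $\phi_i$, a dimension $k$, a sample size $M$
\STATE Compute $\hat S$ from $M$ copies of \eqref{eq:est}
\STATE Let $\hat U$ hold its $k$ leading eigenvectors, and set $\hat P=\hat U\hat U^T$
\STATE Set $\hat H=\{i:\|\hat P_{ii}\|>\delta\}$
\RETURN the reduced variables $(\hat U^T\xi,\ z_{\hat H})$
\end{algorithmic}
\end{algorithm}

\section{Error Analysis}\label{sec:error}

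Call a polynomial on $\R^n$ \emph{multiaffine} if it is affine in each block. The error of Algorithm \ref{alg} has three sources.
\begin{itemize}
\item The part of $f$ that is not affine in the features of the inputs outside $H$. It is bounded by the numbers $\rho_i(f)$.
\item The distance from a multiaffine polynomial to the functions of $(P\xi,z_H)$. This is the main difficulty, and the next three lemmas address it.
\item The replacement of $S$ by $\hat S$, which is treated in Section \ref{sec:est}.
\end{itemize}

For a real power series $p(x)=\sum_\nu p_\nu x^\nu$ in one block of variables and for $s\ge1$, the Fock norm (Bargmann \cite{Bar}) is
\[
\|p\|_s^2=\sum_\nu s^{2|\nu|}\,\nu!\,p_\nu^2 .
\]
Series of finite norm are entire, and $p(y)=\langle p,k_y\rangle_s$, where $k_y(x)=e^{x\cdot y/s^2}$ and $\|k_y\|_s^2=e^{|y|^2/s^2}$. The adjoint $\partial_\alpha^\dagger$ of $\partial_\alpha$ is multiplication by $x_\alpha/s^2$. So $[\partial_\alpha,\partial_\beta^\dagger]$ equals $s^{-2}$ if $\alpha=\beta$, and vanishes otherwise. Let $\mathcal N$ multiply $x^\nu$ by $|\nu|+1$, and let $\mathcal S$ be the space of series with $\|\mathcal N^jp\|_s<\infty$ for all $j$. Operator identities are understood on $\mathcal S$.

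From now on $s^2=2K^2$. Let $\pi p$ be the affine Taylor polynomial of $p$ at $0$. The \emph{adapted norm} of input $i$ is
\begin{equation}\label{eq:adapted}
\|p\|_{(i)}^2=\E[p(\xi_i)^2]+\|p-\pi p\|_s^2=\langle p,\G p\rangle_s,\qquad
\G=I-\pi+\E[k_{\xi_i}\otimes k_{\xi_i}].
\end{equation}
It dominates the $L^2$ norm and agrees with it on affine functions. Both facts hold with constant one, so they survive tensor products.

\begin{lemma}\label{lem:one}
We have $(3s^2)^{-1}\|p\|_s^2\le\|p\|_{(i)}^2\le3\|p\|_s^2$, and $\mathcal N^j\G^{\pm1}\mathcal N^{-j}$ is bounded for every $j\ge0$. If $\partial_\beta^*$ is the adjoint of $\partial_\beta$ for the adapted norm, then $\partial_\beta^*-\partial_\beta^\dagger$ is bounded. The operator matrix $([\partial_\alpha,\partial_\beta^*])_{\alpha,\beta\in i}$ has adapted norm at most $\kappa=c_1K^4$, where $c_1\ge1$ is an absolute constant.
\end{lemma}

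\begin{proof}
We have $\E[p(\xi_i)^2]\le\E e^{|\xi_i|^2/s^2}\|p\|_s^2\le\sqrt2\|p\|_s^2$, which gives the upper bound. For the lower bound put $\ell=\pi p$ and $r=p-\ell$. Then
\[
\|\ell\|_s^2\le s^2\|\ell(\xi_i)\|^2\le s^2\big(\|p(\xi_i)\|+2^{1/4}\|r\|_s\big)^2\le(1+\sqrt2)s^2\|p\|_{(i)}^2 .
\]
Adding $\|r\|_s^2\le\|p\|_{(i)}^2$ and using $s^2\ge8$ gives the lower bound.

Next,
\[
\|\mathcal N^jk_y\|_s^2=\sum_{m\ge0}(m+1)^{2j}\frac{(|y|^2/s^2)^m}{m!}\le e^{|y|^2/K^2}\sup_m\frac{(m+1)^{2j}}{2^m}.
\]
So for $\mathsf R=\G-I$, the norm of $\mathcal N^j\mathsf R\mathcal N^j$ is bounded by a constant that depends only on $j$. Since $\G^{-1}=I-\mathsf R\G^{-1}$, the operators $\mathcal N^j\G^{\pm1}\mathcal N^{-j}$ are bounded.

The operators $\partial_\alpha$ and $\partial_\beta^\dagger$ are weighted shifts, with weights at most $\sqrt{|\nu|+1}/s$. A product of $l\le2$ of them, multiplied on either side by $\mathcal N^{-1}$, therefore has norm $\lesssim s^{-l}$. Expanding the commutators with $\mathsf R$ gives, in the Fock norm,
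\[
\|[\partial_\alpha,\G]\|\lesssim s^{-1},\qquad \|[\partial_\beta^\dagger,\G]\|\lesssim s^{-1},\qquad\|[\partial_\alpha,[\partial_\beta^\dagger,\G]]\|\lesssim s^{-2}.
\]
Now $\partial_\beta^*=\G^{-1}\partial_\beta^\dagger\G=\partial_\beta^\dagger+\G^{-1}[\partial_\beta^\dagger,\G]$, and hence
\[
[\partial_\alpha,\partial_\beta^*]=[\partial_\alpha,\partial_\beta^\dagger]-\G^{-1}[\partial_\alpha,\G]\G^{-1}[\partial_\beta^\dagger,\G]+\G^{-1}[\partial_\alpha,[\partial_\beta^\dagger,\G]].
\]
The adapted norm of an operator $X$ is the Fock norm of $\G^{1/2}X\G^{-1/2}$. As $\|\G^{-1}\|\le3s^2$, each entry of the matrix has adapted norm $\lesssim s^2$. The matrix has $q_i\le K^2$ rows, so its norm is $\lesssim K^4$.
\end{proof}

Call a norm on power series in all $n$ variables \emph{admissible} if it is a Hilbert tensor product, over the inputs, of norms of the types $\|\cdot\|_1$, $\|\cdot\|_s$ and $\|\cdot\|_{(i)}$. The first type is the Fock norm with scale one. Let $\mathcal X$ be the resulting space of entire functions, and define $\mathcal S\subset\mathcal X$ as before, using the total degree. Replacing each adapted norm by $\|\cdot\|_s$ gives an equivalent Fock inner product $\langle\cdot,\cdot\rangle_0$. The constants of this equivalence depend on $d$, and we use it only to pass to limits. By Lemma \ref{lem:one}, the Gram operator between the two inner products and its inverse preserve $\mathcal S$. The operator matrix
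\[
\Gamma=([\partial_\alpha,\partial_\beta^*])_{\alpha,\beta\le n}
\]
on $\mathcal X^n$ is block diagonal, and its norm is at most $\kappa$.

Given vectors $t_1,\dots,t_m\in\R^n$, put $b_a=t_a\cdot\nabla$. For a series $h$ and a tuple of series $u=(u_1,\dots,u_m)$, let
\[
\grad h=(b_ah)_a,\qquad \curl u=(b_au_c-b_cu_a)_{a<c}.
\]
For $u\in\mathcal S^m$ let $\grad^*u=\sum_ab_a^*u_a$. Expanding the squares and commuting $b_a$ with $b_c^*$ gives the Bochner identity
\begin{equation}\label{eq:boch}
\mathcal B(u):=\|\grad^*u\|_{\mathcal X}^2+\|\curl u\|_{\mathcal X}^2=\sum_{a,c}\|b_au_c\|_{\mathcal X}^2+\sum_{a,c}\langle u_a,[b_a,b_c^*]u_c\rangle_{\mathcal X}.
\end{equation}
The next lemma is the duality argument of \cite{Hor} in this setting.

\begin{lemma}\label{lem:hodge}
Fix an admissible norm and vectors $t_1,\dots,t_m$. Let $\mathsf T$ be the closure of $\grad$ on $\mathcal S$. Suppose that $\mathcal B(u)\ge\gamma\|u\|_{\mathcal X}^2$ for all polynomial $u$, where $\gamma>0$. Then every polynomial $u$ can be written as $u=\mathsf Th+u'$, with
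\[
\gamma\|h\|_{\mathcal X}^2\le\|u\|_{\mathcal X}^2,\qquad\gamma\|u'\|_{\mathcal X}^2\le\|\curl u\|_{\mathcal X}^2 .
\]
\end{lemma}

\begin{proof}
Taylor coefficients are continuous functionals on $\mathcal X$. So the closure exists, $\mathsf Th=\grad h$ as power series, and $\curl$ vanishes on the closure $\mathcal R$ of the range of $\mathsf T$. We claim that
\begin{equation}\label{eq:apriori}
\|\mathsf T^*w\|_{\mathcal X}^2+\|\curl w\|_{\mathcal X}^2\ge\gamma\|w\|_{\mathcal X}^2
\end{equation}
whenever $w$ is in the domain of $\mathsf T^*$ and $\curl w$ has finite norm.

By Lemma \ref{lem:one}, $\grad^*=\grad^\dagger+B$ on $\mathcal S^m$, where $\grad^\dagger$ is the Fock adjoint and $B$ is bounded. Let $\G$ now denote the Gram operator of $\mathcal X$. For a polynomial $p$ we have $\G^{-1}p\in\mathcal S$, and
\[
\langle\grad\G^{-1}p,w\rangle_{\mathcal X}=\langle\grad p,w\rangle_0+\langle p,Bw\rangle_0
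\]
for $w\in\mathcal S^m$, and so for all $w\in\mathcal X^m$ by continuity. If $w$ is in the domain of $\mathsf T^*$, the left side equals $\langle p,\mathsf T^*w\rangle_0$. Thus the power series $\grad^\dagger w$ equals $\mathsf T^*w-Bw$ and lies in $\mathcal X$.

Let $w_j$ be the truncation of $w$ at total degree $j$. The operator $\grad^\dagger$ raises degrees by exactly one and $\curl$ lowers them by exactly one. Hence $w_j\to w$, $\grad^\dagger w_j\to\grad^\dagger w$ and $\curl w_j\to\curl w$. It follows that $\grad^*w_j\to\mathsf T^*w$, and the hypothesis gives \eqref{eq:apriori}.

Write $u=u''+u'$ with $u''\in\mathcal R$ and $u'\in\mathcal R^\perp=\ker\mathsf T^*$. Since $\curl u'=\curl u$, inequality \eqref{eq:apriori} gives the bound on $u'$. For any $w$ in the domain of $\mathsf T^*$, applying \eqref{eq:apriori} to the component of $w$ in $\mathcal R$ gives $|\langle u'',w\rangle_{\mathcal X}|\le\gamma^{-1/2}\|u\|_{\mathcal X}\|\mathsf T^*w\|_{\mathcal X}$. By the Riesz theorem there is $h$ with $\gamma\|h\|^2_{\mathcal X}\le\|u\|^2_{\mathcal X}$ and $\langle h,\mathsf T^*w\rangle_{\mathcal X}=\langle u'',w\rangle_{\mathcal X}$ for all such $w$. As $\mathsf T$ is closed, $\mathsf Th=u''$.
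\end{proof}

We now fix the leverage threshold:
\begin{equation}\label{eq:delta}
\delta=\frac1{216\,\kappa s^4}=c_0K^{-8}.
\end{equation}
The matrix $\Gamma$ need not be positive, so \eqref{eq:boch} does not give a lower bound by itself. But if input $i$ has small leverage, the range of $Q$ contains directions that almost coincide with its coordinate directions. This lets us recover positivity one input at a time.

\begin{lemma}\label{lem:key}
Let $P$ be an orthogonal projection with $\|P_{ii}\|\le\delta$ for all $i\notin H$. Let $\mathcal X$ carry the adapted norm for $i\notin H$ and the Fock norm $\|\cdot\|_1$ for $i\in H$. Then for every polynomial $F$ there is $h\in\mathcal X$ such that
\[
Q\nabla h=Q\nabla F,\qquad\|h\|_{\mathcal X}^2\le288K^4\,\|Q\nabla F\|_{\mathcal X}^2 .
\]
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_m$ be an orthonormal basis of the range of $Q$. For a polynomial tuple $u$ put $w=\sum_at_au_a\in\mathcal X^n$, so that $\|w\|_{\mathcal X}=\|u\|_{\mathcal X}$. By \eqref{eq:boch},
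\[
\mathcal B(u)=\sum_{i=1}^d\mathcal B_i(w_i),\qquad
\mathcal B_i(y)=\sum_{\beta\in i}\|Q\nabla y_\beta\|_{\mathcal X}^2+\langle y,\Gamma_{ii}y\rangle_{\mathcal X}.
\]
It is enough to show, for every $i$ and every polynomial tuple $y=(y_\beta)_{\beta\in i}$, that
\begin{equation}\label{eq:site}
\mathcal B_i(y)\ge(72s^4)^{-1}\|y\|_{\mathcal X}^2 .
\end{equation}
Indeed, Lemma \ref{lem:hodge} then applies to $u=\grad F$, whose curl is zero, and $72s^4=288K^4$.

For $i\in H$ we have $\Gamma_{ii}=I$, so \eqref{eq:site} holds. Fix $i\notin H$. For the rest of the proof, $\grad$, $\curl$, $\mathsf T$ and $\mathcal B$ refer to the $q_i$ vectors $Qe_\alpha$, $\alpha\in i$. Their matrix of commutators is
\[
(Q\Gamma Q)_{ii}=\Gamma_{ii}-P_{ii}\Gamma_{ii}-\Gamma_{ii}P_{ii}+(P\Gamma P)_{ii},
\]
which differs from $\Gamma_{ii}$ by at most $3\kappa\delta=(72s^4)^{-1}$ in norm. The derivatives along these vectors are among the components of $Q\nabla$. So \eqref{eq:boch} gives
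\begin{equation}\label{eq:loc}
\mathcal B_i(y)\ge\mathcal B(y)-(72s^4)^{-1}\|y\|_{\mathcal X}^2 .
\end{equation}

Let $\|\cdot\|_\circ$ be the admissible norm obtained by replacing the adapted norm of input $i$, and of no other input, by $\|\cdot\|_s$. For this norm the $i$th block of $\Gamma$ is $s^{-2}I$. The same commutator estimate and \eqref{eq:boch} give
\[
\mathcal B_\circ(y)\ge(s^{-2}-3\kappa\delta)\|y\|_\circ^2\ge(2s^2)^{-1}\|y\|_\circ^2 .
\]
By Lemma \ref{lem:hodge}, $y=\mathsf Th+y'$ with $\|h\|_\circ^2\le2s^2\|y\|_\circ^2$ and $\|y'\|_\circ^2\le2s^2\|\curl y\|_\circ^2$. Only one tensor factor was changed, so $(3s^2)^{-1}\|\cdot\|_\circ^2\le\|\cdot\|_{\mathcal X}^2\le3\|\cdot\|_\circ^2$. Therefore $\mathsf T$ is the same operator for both norms, and
\[
\|h\|_{\mathcal X}^2\le18s^4\|y\|_{\mathcal X}^2,\qquad\|y'\|_{\mathcal X}^2\le18s^4\|\curl y\|_{\mathcal X}^2 .
\]
Consequently
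\[
\|y\|_{\mathcal X}^2=\langle\grad^*y,h\rangle_{\mathcal X}+\langle y,y'\rangle_{\mathcal X}\le6s^2\|y\|_{\mathcal X}\,\mathcal B(y)^{1/2}.
\]
Thus $\mathcal B(y)\ge(36s^4)^{-1}\|y\|_{\mathcal X}^2$, and \eqref{eq:loc} yields \eqref{eq:site}.
\end{proof}

The following theorem is our main result.

\begin{theorem}[Efron--Stein inequality for subspaces]\label{thm:main}
Let $P$ be an orthogonal projection of $\R^n$, and let $H$ contain every input with $\|P_{ii}\|>\delta$. Then for every $f\in L^2$,
\[
\mathcal E(P,H)\le289K^4\,\tr\big((I-P)S\big).
\]
In particular, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $S$, let $P$ project on $k$ leading eigenvectors, and let $H=\{i:\|P_{ii}\|>\delta\}$. Then $|H|\le k/\delta$ and
\[
\mathcal E(P,H)\le289K^4(\lambda_{k+1}+\dots+\lambda_n).
\]
\end{theorem}

\begin{proof}
Let $\Pi=\prod_{i\notin H}\Pi_i$. The $\Pi_i$ are commuting orthogonal projections that commute with $A$, so
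\begin{equation}\label{eq:Pi}
\|f-\Pi f\|^2\le\sum_{i\notin H}\rho_i(f),\qquad\E|QA\Pi f|^2\le\E|QAf|^2 .
\end{equation}
For each $i\in H$ choose an orthonormal basis of the functions of $z_i$ that are orthogonal to $1$ and to the components of $\xi_i$. Let $\psi$ run over the products of one such basis function for each $i$ in a set $J=J(\psi)\subseteq H$, including the empty product. We have an orthogonal expansion
\[
\Pi f=\sum_\psi\psi(z_H)F_\psi(\xi),
\]
where $F_\psi$ is multiaffine and does not involve the blocks in $J(\psi)$. For every $\alpha$ we have $A_\alpha(\psi F_\psi)=\psi\,\partial_\alpha F_\psi$, both sides being zero when $\alpha$ belongs to a block in $J(\psi)$. Multiaffine monomials are orthonormal both in $L^2$ and in the space $\mathcal X$ of Lemma \ref{lem:key}. Hence
\begin{equation}\label{eq:iso}
\E|QA\Pi f|^2=\sum_\psi\|Q\nabla F_\psi\|_{\mathcal X}^2 .
\end{equation}

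Let $h_\psi$ be given by Lemma \ref{lem:key} for $F_\psi$. The entire function $g_\psi=F_\psi-h_\psi$ satisfies $Q\nabla g_\psi=0$, so it and all its derivatives are functions of $Px$. Define $\mathsf L_\psi:\mathcal X\to L^2$ as follows: set $x_i=0$ for $i\in J(\psi)$, take the affine Taylor polynomial in $x_i$ for $i\in H\setminus J(\psi)$, and evaluate at $\xi$. This is a tensor product of contractions, by \eqref{eq:adapted} for $i\notin H$ and by the definition of $\|\cdot\|_1$ for $i\in H$. Moreover $\mathsf L_\psi F_\psi=F_\psi(\xi)$.

The variable $\mathsf L_\psi g_\psi$ is a polynomial in $\xi_H$ whose coefficients are derivatives of $g_\psi$ at the point $(0,\xi_{H^c})$. These are functions of $P(0,\xi_{H^c})=P\xi-P(\xi_H,0)$. So $\psi\,\mathsf L_\psi g_\psi$ is a function of $(P\xi,z_H)$. The variables $\psi\,\mathsf L_\psi h_\psi$ are mutually orthogonal, as one sees by integrating over $z_H$. By \eqref{eq:Pi} and \eqref{eq:iso},
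\[
\Big\|\Pi f-\sum_\psi\psi\,\mathsf L_\psi g_\psi\Big\|^2=\sum_\psi\|\mathsf L_\psi h_\psi\|^2\le288K^4\,\E|QAf|^2 .
\]
The triangle and Cauchy--Schwarz inequalities now give
\[
\mathcal E(P,H)\le(2+288K^4)\Big(\frac12\sum_{i\notin H}\rho_i(f)+\E|QAf|^2\Big).
\]
For $i\notin H$ we have $\tr(Q_{ii})/q_i\ge1-\delta\ge\frac12$, so the last factor is at most $\tr(QS)$ by \eqref{eq:S}.
\end{proof}

For discrete inputs a generic linear form, known exactly, can determine all of $\xi$. Theorem \ref{thm:main} does not rely on this effect: it remains true when the linear forms are known only approximately.

\begin{corollary}\label{cor:noise}
In Theorem \ref{thm:main}, write $P=UU^T$ with $U^TU=I_k$. Let $Z\sim N(0,I_k)$ be independent of $z$. Then for every $\eta\ge0$,
\[
\|f-\E[f\mid U^T\xi+\eta Z,\ z_H]\|^2\le289K^4\big(\tr(QS)+\eta^2\tr(PS)\big).
\]
\end{corollary}

\begin{proof}
Write each $Z_j$ as a normalized sum of at least $1/\delta$ new standard Gaussian inputs. The forms $(U^T\xi+\eta Z)/\sqrt{1+\eta^2}$ are orthonormal in the enlarged space. Each new input has leverage at most $\delta$, and the old leverages do not increase. The new Sobol' matrix is $S\oplus0$, and the block of the new projection on the old features is $P/(1+\eta^2)$. Apply Theorem \ref{thm:main}.
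\end{proof}

We turn to the matrix of Yue and \"Okten.

\begin{theorem}\label{thm:gas}
Let $z_i=\xi_i$ be independent real inputs without atoms, with mean zero, variance one and $|z_i|\le R$, and take $K=2R$. Let $f\in L^2$ have a finite GAS matrix \eqref{eq:C}, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $P$ project on $k$ leading eigenvectors. There is a set $H$, determined by $P$ and $R$, such that
\[
|H|\lesssim R^8k,\qquad\mathcal E(P,H)\lesssim R^6(\lambda_{k+1}+\dots+\lambda_d).
\]
\end{theorem}

\begin{proof}
Let $H_0=\{i:P_{ii}>\frac12\}$. Let $P'$ project on the span of the range of $P$ and the vectors $e_i$, $i\in H_0$, and put $Q'=I-P'$. Then $\operatorname{rank}P'\le3k$. Take $H=\{i:P'_{ii}>\delta\}$. This set contains $H_0$ and has at most $3k/\delta$ elements, and $\mathcal E(P,H)=\mathcal E(P',H)$. By Theorem \ref{thm:main} it suffices to prove $\tr(Q'S)\le26R^2\tr(QC)$.

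Put $\nu_i=\E\Var(D_if\mid z)$. The components of $Df$ are independent given $z$, so $C\succeq\operatorname{diag}(\nu_i)$ and
\begin{equation}\label{eq:nu}
\sum_{i\notin H_0}\nu_i\le2\tr(QC).
\end{equation}
Fix $z_{-\{i\}}$ and take expectations over $(z_i,v_i)$ only. The variable $X=D_if$ is symmetric in $(z_i,v_i)$, so $\Var X\le2\E\Var(X\mid z_i)$ by the Efron--Stein inequality. The weight $W=(v_i-z_i)^2/2$ satisfies $\E W=1$ and $W\le2R^2$, and $A_if=\E[WX]$. Therefore
\begin{align*}
\E(f-\Pi_if)^2&=\min_a\E[W(X-a)^2]\le2R^2\Var X,\\
\E(X-A_if)^2&=\Var X+\operatorname{Cov}(W,X)^2\le\E[W^2]\Var X\le2R^2\Var X .
\end{align*}
Averaging over $z_{-\{i\}}$ shows that $\rho_i(f)$ and $\|D_if-A_if\|^2$ are both at most $4R^2\nu_i$. Since $Q'\preceq Q$ and $Q'e_i=0$ for $i\in H_0$,
\[
\tr(Q'S)\le2\E|QDf|^2+\sum_{i\notin H_0}\big(2\|D_if-A_if\|^2+\rho_i(f)\big)\le(2+24R^2)\tr(QC),
\]
where we used \eqref{eq:nu}. Finally $R\ge1$.
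\end{proof}

\begin{remark}
The AS matrix admits no bound in this generality. If the inputs are uniform on a union of two disjoint closed intervals, a nonconstant function can have zero gradient on their support. The finite differences detect such a function.
\end{remark}

\section{Estimation of the Augmented Subspace}\label{sec:est}

We first bound the effect of replacing $S$ by $\hat S$. No gap between eigenvalues is needed. Assume that
\[
\Sigma=\Big\|\E\Big[\sum_i(1+|\phi_i(v_i)|^2)\Delta_i^2\,\Big|\,z\Big]\Big\|
\]
is finite. If all observed function values lie in $[-1,1]$, then $\Sigma\le8n$.

\begin{theorem}\label{thm:sample}
We have $\E\|\hat S-S\|_F^2\le4\Sigma^2/M$. If $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $S$, the output of Algorithm \ref{alg} satisfies $|\hat H|\le k/\delta$ and
\[
\E\,\mathcal E(\hat P,\hat H)\le289K^4\Big(\lambda_{k+1}+\dots+\lambda_n+\Sigma\sqrt{8k/M}\Big).
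\]
\end{theorem}

\begin{proof}
Let $X=(\Delta,Y)$ and $X'=(\Delta',Y')$. Each of the two terms of \eqref{eq:est} has Frobenius norm at most $|X||X'|$. Conditional independence gives $\E[|X|^2|X'|^2]=\Sigma^2$, and the first claim follows. Let $P$ project on $k$ leading eigenvectors of $S$. Since $\tr(\hat P\hat S)\ge\tr(P\hat S)$,
\[
\tr((P-\hat P)S)\le\tr((P-\hat P)(S-\hat S))\le\sqrt{2k}\,\|\hat S-S\|_F .
\]
Now apply Theorem \ref{thm:main} to $\hat P$.
\end{proof}

The eigenvalues of $S$ may decay slowly even when $f$ is close to a ridge function, because the residual can have high-order interactions. Smoothing $f$ first removes this difficulty. The strategy of smoothing and then thresholding eigenvalues is that of \cite{DKKTZ}, for Gaussian inputs. Theorem \ref{thm:main} carries it to general inputs with polynomial losses. The invariance principle of Mossel et al.\ \cite{MOO}, the usual tool for such a transfer, has errors that grow exponentially with the degree.

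\begin{theorem}\label{thm:opt}
Let $|f|\le1$, $k\ge1$, $L\ge1$ and $0<\epsilon<1$. With $d^3\poly(k,L,K,1/\epsilon)$ evaluations of $f$ and one eigenvalue decomposition, one can compute $P$ and $H$ such that, with probability at least $0.9$,
\[
\operatorname{rank}P+|H|\le\poly(k,L,K,1/\epsilon),\qquad\mathcal E(P,H)\le\inf_g\|f-g\|^2+\epsilon .
\]
The infimum is over all $g=\chi(U^T\xi)$ with $U^TU=I_k$ and $\chi:\R^k\to\R$ an $L$-Lipschitz function.
\end{theorem}

\begin{proof}
It suffices to obtain an excess error $O(\epsilon)$, and to consider $\|g\|\le2$.

\emph{Step 1: the competitor.} Convolve $\chi$ with a Gaussian of variance $\epsilon^2/(kL^2)$ in each coordinate. This changes $g$ by at most $\epsilon$ and bounds the Hessian of $\chi$ by $L_2=\sqrt kL^2/\epsilon$. We keep the name $g$, so now $\|g\|\le3$. The Lipschitz condition gives $\sum_i\|g-\E_ig\|^2\le kL^2$.

Let $\ell_i=\|(UU^T)_{ii}\|$. The $i$th diagonal block of the Hessian of $g$ has norm at most $L_2\ell_i$. Taylor expansion in block $i$ at $0$ and the bound $\E|\xi_i|^4\lesssim K^4$ give
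\[
\rho_i(g)+\sum_{\alpha\in i}\|A_\alpha g-\partial_\alpha g(\xi)\|^2\lesssim K^4L_2^2\ell_i^2 .
\]
Put $t=\epsilon^2/(kK^4L_2^2)$ and $J=\{i:\ell_i>t\}$, so that $\sum_{i\notin J}\ell_i^2\le tk$. Let $V_0$ be spanned by the columns of $U$ and the coordinates of the blocks in $J$, and let $Q_0$ project on $V_0^\perp$. Since $Q_0\nabla g=0$,
\begin{equation}\label{eq:comp}
\sum_{i\notin J}\rho_i(g)+\E|Q_0Ag|^2\lesssim\epsilon^2,\qquad|J|\le\dim V_0\le k_0:=k+K^2k/t .
\end{equation}

\emph{Step 2: the algorithm.} Set
\[
\theta=\frac{\epsilon^2}{kL^2},\qquad\lambda=\frac{\epsilon^2}{k_0},\qquad\delta'=\min\Big(\delta,\frac{\epsilon^2\theta^2}{K^4}\Big),\qquad\tau=\frac{\lambda\delta'}2 .
\]
The operator $T=\prod_i((1-\theta)I+\theta\E_i)$ multiplies ANOVA terms of order $j$ by $(1-\theta)^j$. Hence $\|g-Tg\|^2\le\theta kL^2=\epsilon^2$, and the Sobol' matrix $S'$ of $Tf$ has trace at most $1/\theta$.

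Evaluating $f$ after resampling each input with probability $\theta$ is an unbiased evaluation of $Tf$. By Theorem \ref{thm:sample} and Markov's inequality, the stated number of evaluations gives $\|\hat S-S'\|_F\le\tau/(2K)$ with probability at least $0.9$. We work on this event. Let $H=\{i:\tr\hat S_{ii}>\tau\}$. In the space of the features outside $H$, let $P$ project on the eigenvectors of $\hat S_{H^cH^c}$ with eigenvalue above $\lambda$, and let $Q$ be the complementary projection in that space.

We have $\tr S'_{ii}\ge\tau/2$ on $H$ and $\tr S'_{ii}\le3\tau/2$ off $H$. Also
\[
\lambda P\preceq S'_{H^cH^c}+\tfrac\tau2I,\qquad QS'_{H^cH^c}Q\preceq2\lambda I .
\]
It follows that $|H|\le2/(\theta\tau)$, that $\operatorname{rank}P\le2/(\theta\lambda)$, and that $\|P_{ii}\|\le\delta'$ for $i\notin H$.

\emph{Step 3: a Gaussian comparison.} Let $\Pi=\prod_{i\notin H}\Pi_i$. A function in the range of $\Pi$ is multiaffine in $\xi_{H^c}$, with coefficients depending on $z_H$. Its \emph{lift} is obtained by replacing $\xi_{H^c}$ with an independent standard Gaussian vector $y$. Lifting is an isometry, and it turns $A_\alpha$ into $\partial_\alpha$ for the features outside $H$.

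Let $F$ and $G$ be the lifts of $\Pi Tf$ and $\Pi g$, and put $\tilde G=\E[G\mid Py,z_H]$. Let $\mathcal P$ be the orthogonal projection on the functions that are multiaffine in $y$, and let $\tilde g$ be the function whose lift is $\mathcal P\tilde G$. Then $\|\tilde g\|\le\|g\|$, and
\begin{equation}\label{eq:two}
\langle Tf,g-\tilde g\rangle=\langle Tf,(I-\Pi)g\rangle+\langle F,G-\tilde G\rangle .
\end{equation}
Write $\Pi=\Pi'\Pi''$, where $\Pi'$ is the product over $J\setminus H$. Then $I-\Pi=(I-\Pi')+\Pi'(I-\Pi'')$. We have $\|(I-\Pi')Tf\|^2\le3k_0\tau/2\le\epsilon^2$, and $\|(I-\Pi'')g\|\lesssim\epsilon$ by \eqref{eq:comp}. So the first term of \eqref{eq:two} is $O(\epsilon)$.

Let $P_1$ project on the span of the range of $P$ and the $H^c$-components of the vectors of $V_0$. Put $G_1=\E[G\mid P_1y,z_H]$. The Gaussian Poincar\'e inequality gives
\begin{gather*}
\|G-G_1\|^2\le\E|(I-P_1)\nabla G|^2\le\E|Q_0Ag|^2\lesssim\epsilon^2,\\
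\big\|\E[F\mid P_1y,z_H]-\E[F\mid Py,z_H]\big\|^2\le\E|(P_1-P)\nabla F|^2\le2\lambda k_0=2\epsilon^2 .
\end{gather*}
The first line bounds $\langle F,G-G_1\rangle$ and the second bounds $\langle F,G_1-\tilde G\rangle$. So the second term of \eqref{eq:two} is also $O(\epsilon)$, and
\begin{equation}\label{eq:near}
\|f-T\tilde g\|^2\le\|f\|^2-2\langle Tf,\tilde g\rangle+\|g\|^2\le\|f-g\|^2+O(\epsilon).
\end{equation}

\emph{Step 4: return to the original inputs.} Obtain $G_2$ from $\tilde G$ by applying the factors of $T$ with $i\in H$ and multiplying the Hermite terms of degree $j$ in $y$ by $(1-\theta)^j$. The lift of $T\tilde g$ is $\mathcal PG_2$. The function $G_2$ depends only on $(Py,z_H)$. Its Hessian $X$ in $y$ satisfies $X=PX$ and
\[
\E\|X\|_F^2\le\max_jj^2(1-\theta)^{2j}\|g\|^2\le9/\theta^2 .
\]
For $\alpha\in i$ we have $\partial_\alpha\mathcal P=\mathcal P\E_{y_i}\partial_\alpha$. Using $Q\nabla G_2=0$, then the Gaussian Poincar\'e inequality, and finally $X=PX$ with $\|P_{ii}\|\le\delta'$, we get
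\[
\E|Q\nabla\mathcal PG_2|^2\le\sum_{i\notin H}\sum_{\alpha\in i}\|(I-\E_{y_i})\partial_\alpha G_2\|^2\le\sum_{i\notin H}\E\|X_{ii}\|_F^2\le\delta'\,\E\|X\|_F^2\le\frac{9\epsilon^2}{K^4}.
\]
Apply Theorem \ref{thm:main} to $T\tilde g$ with $z_H$ held fixed. All the remaining leverages are at most $\delta$, and the corresponding $\rho_i$ vanish. So $T\tilde g$ is within $O(\epsilon)$ in $L^2$ of a function of $(P\xi,z_H)$. Together with \eqref{eq:near}, this proves the theorem.
\end{proof}

\section{Examples}\label{sec:ex}

The two examples below show what happens when $H$ is omitted. In both, $\xi_i=z_i$.

\subsection{Example 1: An Oscillating Input}

Let $z_1,z_2$ be uniform on $[-\sqrt3,\sqrt3]$. For $\epsilon>0$ and an integer $j\ge1$, let
\[
f=z_1+\epsilon z_2+r_j,\qquad r_j=\sqrt2\cos(\pi jz_1/\sqrt3).
\]
Then $S=\left[\begin{smallmatrix}2&\epsilon\\ \epsilon&\epsilon^2\end{smallmatrix}\right]$ for every $j$, so $\lambda_2\le\epsilon^2$. The leading eigenvector $u$ has $u_2\ne0$. Given $u^Tz$, the input $z_1$ is therefore almost surely uniform on a nondegenerate interval. By bounded convergence, $\E[r_j\mid u^Tz]\to0$ in $L^2$ as $j\to\infty$. Hence
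\[
\|f-\E[f\mid u^Tz]\|\ge\langle f-\E[f\mid u^Tz],r_j\rangle=1-\langle f,\E[r_j\mid u^Tz]\rangle\to1 .
\]
So without $H$, Theorem \ref{thm:main} fails with every constant, already for $d=2$.

\subsection{Example 2: Multilinear Functions of Bimodal Inputs}

The need for $H$ is not caused by roughness alone. It persists for multilinear polynomials, for which the AS, GAS and Sobol' matrices coincide.

\begin{theorem}\label{thm:lower}
There is a smooth, compactly supported, standardized density with the following property. For every even $k\ge2$ there is a multilinear polynomial $f$ of $d=d(k)$ independent inputs with this density such that $\lambda_k>\lambda_{k+1}>0$ and
\[
\mathcal E(P,\emptyset)\ge2^k(\lambda_{k+1}+\dots+\lambda_d).
\]
Here the $\lambda_j$ are the eigenvalues of $C=S$, and $P$ projects on the $k$ leading eigenvectors.
\end{theorem}

\begin{proof}
Let $a=10^{-5}$. Each input is distributed as $B+Z-a$, where $B$ is Bernoulli with mean $a$. The variable $Z$ is independent of $B$ and has an even density, supported in $[-a,a]$, with a smooth square root. The variance $\sigma^2$ of an input lies in $[a/2,a]$. Standardizing multiplies $C$ by $\sigma^2<1$ and does not change the error, so we may work without standardizing.

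Let $k=2m$, and write the inputs as $\zeta=(x,y)\in\R^k\times\R^N$. Put $w=(1,\dots,1,-1,\dots,-1)\in\R^k$, with $m$ entries of each sign, and $\omega=(w,tN^{-1/2}\mathbf 1)$. The squared Hellinger distance between the laws of $y$ and $y+tN^{-1/2}\mathbf 1$ is $O(t^2)$, uniformly in $N$. Fix $t>0$ so that their total variation distance is at most $\frac12$.

Let $e_j$ be the elementary symmetric polynomials, and let
\[
p_j(y)=\frac{N^{j/2}e_j(y)}{t^jN(N-1)\cdots(N-j+1)},\qquad p_0=1,
\]
so that $\partial_\omega p_j=p_{j-1}$. With $u(x)=x_1\cdots x_k$, define
\[
F=\sum_{j=0}^k(-1)^j(\partial_w^ju)\,p_{j+1},\qquad G=\sum_{j=0}^2(-1)^j(\partial_w^je_2(x))\,p_j .
\]
These polynomials are multilinear and homogeneous, of degrees $k+1$ and $2$. The sums telescope to give $\partial_\omega F=u$ and $\partial_\omega G=0$.

Let $V_0=\R^k\oplus\R\mathbf 1$ and $V=V_0\cap\omega^\perp$, so $\dim V=k$. For $\ell\in V_0$ take $f=F+G+\ell^T\zeta$. The three terms have different degrees, so $C=C_F+C_G+\ell\ell^T$, where $C_F$ and $C_G$ are the matrices of $F$ and $G$. By symmetry in $y$, each summand preserves $V_0$. With $\hat\omega=\omega/|\omega|$, we have $C_G\hat\omega=0$ and $C_F\hat\omega=\beta\hat\omega+b$, where $b\in V$ and $\beta=\E u^2/|\omega|^2\le a^k$. Choose $\ell=a^m\hat\omega-a^{-m}b$. Then $C\hat\omega=(\beta+a^k)\hat\omega$, and so $C$ preserves $V$.

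The Hessian of $G$ has $x$-block $\mathbf 1\mathbf 1^T-I$, whose $k$ singular values are at least one. The Hessian preserves $V_0$ and annihilates $\omega$, so its singular values on $V$ are at least one. Thus $C\succeq C_G\succeq\sigma^2I$ on $V$. As $N\to\infty$, we have $\E p_j^2\to\sigma^{2j}/(j!\,t^{2j})$. The mean square of the component of $\nabla p_j$ orthogonal to $\mathbf 1$ is
\[
j\sigma^{-2}\,\E p_j^2-t^{-2}\,\E p_{j-1}^2\to0 .
\]
So for large $N$ the trace of $C$ on $V^\perp$ is at most $3a^k<\sigma^2$. Hence $V$ is the leading eigenspace, $\lambda_k>\lambda_{k+1}>0$, and $\lambda_{k+1}+\dots+\lambda_d\le3a^k$.

Let $\Omega$ be the set where $x_i\in[-2a,0]$ for $i\le m$ and $x_i\in[1-2a,1]$ for $i>m$. It is disjoint from $\Omega+\omega$, and on $\Omega$ the density of $x$ is unchanged by the shift $w$. If $\varrho$ is the density of $\zeta$, the choice of $t$ gives
\[
\int_\Omega\min(\varrho(\zeta),\varrho(\zeta+\omega))\,d\zeta\ge\tfrac12a^m(1-a)^m .
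\]
On $\Omega$, the function $r\mapsto u(x+rw)$ is nonnegative on $[2a,1-2a]$ and at least $5^{-m}$ on $[\frac13,\frac23]$. On $[0,2a]\cup[1-2a,1]$ its absolute value is at most $(2a)^m$. Therefore
\[
f(\zeta+\omega)-f(\zeta)=\int_0^1u(x+rw)\,dr+a^m|\omega|\ge\tfrac14\,5^{-m}.
\]
A function of $P\zeta$ takes the same value at $\zeta$ and at $\zeta+\omega$. So $\mathcal E(P,\emptyset)\ge\frac1{64}(a(1-a)/25)^m$, which exceeds $2^k\cdot3a^k$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Differences obtained by resampling one input at a time control the error of dimension reduction along any subspace, once the inputs of large leverage are kept. The resulting bound has the same form as the Gaussian bound for active subspaces. It holds for every square-integrable function of independent inputs with sub-Gaussian features, and it applies to the original GAS matrix when the inputs are bounded. The examples show that the added inputs cannot be dropped.

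Our constants are not optimized, and the threshold $\delta$ is probably much smaller than necessary. The best dependence on $K$ and the weakest tail condition for Theorem \ref{thm:main} remain open. We have not tested the augmented method numerically.

\end{document}
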